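# Static Inputs Make a Long, Weakly Inhibited Neural Field with Short-Term Synaptic Depression a Universal Approximator of Amplitude Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous attractor neural networks (CANNs) with short-term synaptic depression (STD) respond to static inputs with complex firing patterns, although their couplings are symmetric and translationally invariant. We prove that these responses can approximate any finite-dimensional dynamics with a trapping region. Let neurotransmitter recovery be at least four times slower than the neuronal input, and let the STD strength $\beta$ lie strictly between $0$ and an explicit constant $\beta_*$. On a sufficiently long ring with sufficiently weak global inhibition, a suitable static input then makes the amplitudes of $n$ small oscillations obey a prescribed differential equation, to any accuracy in $C^1$, on a locally attracting invariant manifold. The input takes both signs, and the Gaussian coupling is never modified. In particular, such networks have attracting sets with arbitrarily many positive Lyapunov exponents. The constant $\beta_*$ is sharp for dynamics near steady states: for $\beta>\beta_*$, on a long ring without global inhibition, every static input has a unique steady state, and it is locally stable.

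## I. INTRODUCTION

A neural circuit can change its behavior much faster than it can rewire its synapses. It is therefore important to know how many different behaviors a circuit with fixed couplings can produce when only its input is changed.

Continuous attractor neural networks (CANNs) are a demanding test case. They represent quantities such as orientation by localized bumps of activity [1,2], and the coupling between two neurons depends only on the distance between their preferred stimuli. Such a coupling has no free entries in which a program could be stored.

Short-term synaptic depression (STD) weakens the synapses of active neurons [3], and it allows the bumps of a CANN to move spontaneously [4]. Wang *et al.* [5] showed that a CANN with STD also supports population spikes, emitters, sloshers and many mixtures of them. They found numerical evidence of chaos, both under very weak inhibition and in response to a static input. They suggested that this variety could serve coding and computation, and left open how the computational power of the network could be accessed.

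In this paper we show that a static input is enough to access it. Given a vector field with a trapping region in any dimension, we construct an input under which the oscillation amplitudes of selected neurons follow that vector field as accurately as desired. The result holds for every STD strength in an explicit interval, provided that the two time scales of the model differ by a factor of at least four. The ring must be long and the global inhibition weak, to a degree that depends on the target. The oscillations are small, and the input is inhibitory in some places.

The construction has three components. Patches of active neurons at the onset of oscillation carry the variables. Other patches, which STD turns into damped resonators, filter these oscillations. Neurons held close to their firing threshold read the filtered signals and feed nonlinear functions of them back through the same filters. A lag of a quarter cycle, traversed twice, turns positive feedback into negative feedback. In this way symmetric excitatory couplings produce effective interactions of either sign and with no symmetry.

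Section II gives the model and the results. Section III constructs the oscillators and filters, and Sec. IV derives their amplitude dynamics. Section V compares the results with earlier work. Two longer calculations are placed in the appendices.

## II. RESPONSES TO STATIC INPUTS UNDER WEAK GLOBAL INHIBITION

We use the rescaled model of Ref. [5]. Time is measured in units of the recovery time $\tau_d$, and distance in units of the interaction range. With $\varepsilon=\tau_s/\tau_d$, the neuronal input $U$, the neurotransmitter availability $p$ and the firing rate $r$ obey

$$
\begin{aligned}
\varepsilon\,\partial_tU&=-U+J*(pr)+I(x),\\
\partial_tp&=1-p-\beta pr,\\
r&=\frac{[U]_+^2}{1+\frac{k}{8\sqrt{2\pi}}\int[U]_+^2\,dx}.
\end{aligned}\tag{1}
$$

Here $x$ lies on a ring of length $L$, $[U]_+=\max(U,0)$, and $J(x)=e^{-x^2/2}/\sqrt{2\pi}$, with distances taken along the ring. The parameters $\beta$ and $k$ are the strengths of STD and global inhibition. A large $L$ is equivalent to a short interaction range on a ring of fixed size.

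We regard Eq. (1) as a differential equation for a pair of continuous functions with the supremum norm. Its right side is $C^1$. Throughout the paper $0<\varepsilon\le1/4$, and

$$
\beta_*=\max_{s>1}\frac{4(s-1)}{s^2(1+\varepsilon s)^2}.\tag{2}
$$

Reference [5] takes $\varepsilon=1/50$, for which $\beta_*\approx0.926$. Its examples have $\beta\le0.4$.

**Theorem 1.** *Let $0<\beta<\beta_*$ and $\eta>0$. Let $D\subset(0,\infty)^n$ be a compact domain with smooth boundary, and let $f$ be a $C^1$ vector field on $\mathbb R^n$ pointing strictly into $D$ on that boundary.*

*For every sufficiently large $L$ there are smooth functions $I_0,\Theta$, positions $X_1,\dots,X_n$, and positive constants $\omega_j,\sigma_j,\delta_0$ with the following property. If $I$ is continuous and*

$$
0<\delta<\delta_0,\qquad 0\le k\le\delta^3,\qquad \|I-I_0-\delta\Theta\|_\infty\le\delta^3,\tag{3}
$$

*then Eq. (1) has a forward invariant $C^1$ manifold $\mathcal M$, with coordinates $(\rho,\theta)\in D\times\mathbb T^n$, such that:*

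*(i) The dynamics on $\mathcal M$ is*

$$
\dot\rho=\delta\,[f(\rho)+e_\rho(\rho,\theta)],\qquad \dot\theta=\omega+\delta\,e_\theta(\rho,\theta),\tag{4}
$$

*where $e_\rho$ and $e_\theta$ have $C^1$ norm less than $\eta$.*

*(ii) On $\mathcal M$, $\;|U(X_j)/(\delta\sigma_j)-\rho_j\cos\theta_j|<\eta$ for each $j$.*

*(iii) Every trajectory starting in some open neighborhood of the interior of $\mathcal M$ converges exponentially to a trajectory on $\mathcal M$.*

*(iv) $\mathcal M$ lies within $O(\delta)$ of a steady state of the network with $k=0$ and $I=I_0$.*

Any trapping region can be translated into $(0,\infty)^n$, so the position of $D$ is no restriction. By (ii), neuron $X_j$ fires a train of small pulses whose envelope displays the $j$th variable of the target system. Since the approximation includes derivatives, it also transfers sensitive dependence on initial conditions.

**Corollary.** *Let $0<\beta<\beta_*$ and let $K$ be a positive integer. For every sufficiently large $L$ there are $k_0>0$ and a nonempty open set of static inputs such that, for $0\le k\le k_0$, the network has a compact invariant set with two properties. It attracts all trajectories in a neighborhood, and every trajectory on it has a $K$-dimensional space of exponentially growing infinitesimal perturbations.*

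Thus every ergodic invariant measure on this set has at least $K$ positive Lyapunov exponents, and the set contains no stable periodic orbit.

The next result shows that both ends of the interval for $\beta$ are in the right place.

**Theorem 2.** *Let $k=0$.*

*(a) If $\beta>\beta_*$ and $L$ exceeds a constant depending only on $\varepsilon$ and $\beta$, then for every continuous static input there is exactly one steady state, and it is locally exponentially stable.*

*(b) If $\beta=0$, then for every continuous static input every recurrent trajectory is a steady state.*

*In both cases the conclusion of Theorem 1 fails.*

Theorem 1 and the Corollary are proved in Secs. III and IV and Appendix A. Theorem 2 is proved in Appendix B.

## III. OSCILLATORS AND FILTERS

### A. Linearized dynamics

In this section $k=0$. For any continuous profile $U_0$, define

$$
u=[U_0]_+,\qquad s=1+\beta u^2,\qquad m=2u/s .
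$$

Then $(U,p)=(U_0,1/s)$ is a steady state for the input $I_0=U_0-J*(u^2/s)$. We may therefore design the profile first and read off the input afterwards. Perturbations $(y,q)$ of $(U,p)$ are governed by the bounded operator

$$
A(y,q)=\big(\varepsilon^{-1}[-y+J*(my+u^2q)],\;-sq-\beta my\big).
$$

For $\operatorname{Re}\lambda>-1$, the equation $(\lambda-A)(y,q)=(F_1,F_2)$ is equivalent to $q=(F_2-\beta my)/(\lambda+s)$ together with

$$
y-J*(gy)=\frac{\varepsilon F_1+J*\frac{u^2F_2}{\lambda+s}}{1+\varepsilon\lambda},
\qquad g=\frac{m(1+\lambda)}{(1+\varepsilon\lambda)(\lambda+s)}.\tag{5}
$$

The Fredholm determinant of the left side is the analytic function

$$
\Delta(\lambda)=\sum_{\nu\ge0}\frac{(-1)^\nu}{\nu!}\int\det[J(x_l-x_{l'})]_{l,l'\le\nu}\prod_{l=1}^{\nu}g(x_l,\lambda)\,dx_l .\tag{6}
$$

By classical Fredholm theory [6], Eq. (5) is uniquely solvable exactly when $\Delta(\lambda)\neq0$. At a simple zero, the null space is one dimensional and the inverse has a simple pole. Hence the spectrum of $A$ in $\operatorname{Re}\lambda>-1$ is the zero set of $\Delta$, and simple zeros are algebraically simple eigenvalues.

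Hadamard's inequality bounds the $\nu$th determinant by $\nu^{\nu/2}$. Limits can therefore be taken term by term when $g$ is uniformly bounded and supported on a set of bounded measure. Also, $m\le\beta^{-1/2}$ and $|1+\lambda|\le|\lambda+s|$, so

$$
|g|\le\beta^{-1/2}/|1+\varepsilon\lambda| .\tag{7}
$$

Since $\int J\le1$, all zeros lie in the disc $|1+\varepsilon\lambda|\le\beta^{-1/2}$.

Let $\lambda$ be a simple eigenvalue, with eigenfunction $y_\lambda=J*(gy_\lambda)$. Multiply Eq. (5) by $gy_\lambda$ and integrate. By the symmetry of $J$, the nonzero functional

$$
\ell(F_1,F_2)=\int y_\lambda\Big(\varepsilon gF_1+\frac{u^2F_2}{\lambda+s}\Big)dx
$$

annihilates the range of $\lambda-A$. It is thus a multiple of the spectral coefficient of $\lambda$. An extra synaptic release $\mathcal N(x)$, added to $pr$, drives this mode in proportion to

$$
\ell\big(\varepsilon^{-1}J*\mathcal N,\,-\beta\mathcal N\big)=\int y_\lambda\,\frac{1+\lambda}{s+\lambda}\,\mathcal N\,dx .\tag{8}
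$$

A neuron with $u=0$ therefore reads the mode and acts on it through the same complex factor $y_\lambda(x)$.

### B. A single patch

A *patch* is a profile on the line with constant $u>0$ on an interval of width $w$ and $u=0$ elsewhere. Equation (6) also makes sense for such profiles.

Let $J_w$ be the integral operator with kernel $J(x-x')$ on $[0,w]$. The Gaussian is positive and positive definite. Hence $J_w$ has eigenvalues $1>\mu_1>\mu_2\ge\dots>0$, and its leading normalized eigenfunction $\phi$ is positive on $[0,w]$. As $w$ increases, $\mu_1$ increases continuously and strictly from $0$ to $1$. The determinant of the patch is $\prod_\nu(1-g\mu_\nu)$, and its zeros solve

$$
\varepsilon\lambda^2+(1+\varepsilon s-m\mu_\nu)\lambda+s-m\mu_\nu=0.\tag{9}
$$

The roots for $\nu=1$ are a prescribed pair $\zeta,\bar\zeta$ exactly when

$$
s=\frac{1+\varepsilon|\zeta|^2+2\varepsilon\operatorname{Re}\zeta}{1-\varepsilon},\qquad m\mu_1=s-\varepsilon|\zeta|^2 .\tag{10}
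$$

The first condition determines $u$ if $s>1$. The second then determines $w$ if the required $\mu_1$ lies in $(0,1)$. We call the result the patch of type $\zeta$.

The maximizer $s_*$ in Eq. (2) is the positive root of $3\varepsilon s^2+(1-4\varepsilon)s-2$. At $s=1/(1-\varepsilon)$ this polynomial equals $(2\varepsilon^2+2\varepsilon-1)/(1-\varepsilon)^2<0$. So $s_*>1/(1-\varepsilon)$, and we can define $\omega_0>0$ by $\varepsilon\omega_0^2=(1-\varepsilon)s_*-1$.

At $\zeta=i\omega_0$, Eq. (10) reads $s=s_*$ and $m\mu_1=1+\varepsilon s_*$. Since $m^2=4(s-1)/(\beta s^2)$, the requirement $\mu_1<1$ is precisely $\beta<\beta_*$. For $\nu\ge2$ we have $m\mu_\nu\le m\mu_2<1+\varepsilon s_*<s_*$, so all coefficients of Eq. (9) are positive. By continuity, there is a small closed disc $B$ about $i\omega_0$ such that the patch of type $\zeta$ exists for every $\zeta\in B$, and all its zeros other than $\zeta,\bar\zeta$ have negative real part.

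We also need the transmission from one end of a patch to the other. At $\lambda=i\omega\ne\zeta$, put

$$
\Gamma=\big[(1-gJ_w)^{-1}J\big](w),\qquad T_\zeta(\omega)=g^2\Gamma ,
$$

where the inverse acts on the function $J(x)$, $0\le x\le w$. Since $\int_0^w\phi J=\mu_1\phi(0)$, the singular part of $\Gamma$ is $\mu_1\phi(0)\phi(w)/(1-g\mu_1)$. Moreover,

$$
1-g\mu_1=\frac{\varepsilon(\lambda-\zeta)(\lambda-\bar\zeta)}{(1+\varepsilon\lambda)(\lambda+s)} .
$$

After shrinking $B$, it follows that

$$
T_\zeta(\omega)=\frac{S(\zeta,\omega)}{i\omega-\zeta},\tag{11}
$$

with $S$ continuous and nonzero for all $\zeta,i\omega\in B$.

### C. A chain of patches

The next lemma says that $n$ neutral oscillations can be delivered to finitely many positions with any relative amplitudes and any phases. A *cone* is a set invariant under multiplication by positive numbers.

**Lemma 1.** *Let $0<\beta<\beta_*$, and let $O_1,\dots,O_M$ be nonempty open cones in $\mathbb C^n$. For all sufficiently large $L$ there are a smooth profile $U_0=u\ge0$, rationally independent frequencies $\omega_1,\dots,\omega_n>0$, and positions $X_1,\dots,X_M$ such that:*

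*(a) The spectrum of $A$ consists of the simple eigenvalues $\pm i\omega_j$ and a set in $\operatorname{Re}\lambda<-\kappa$, for some $\kappa>0$.*

*(b) Each $X_\nu$ lies in the support of $u$ and is the left end of an interval on which $u=0$.*

*(c) The eigenfunctions $y_j$ for $i\omega_j$ can be normalized so that $\mathbf y=(y_1,\dots,y_n)$ satisfies $\mathbf y(X_\nu)\in O_\nu$ for all $\nu$.*

*Proof.* Choose rationally independent $\omega_j$ with $i\omega_j$ in the interior of $B$. Place $N$ patches on intervals $[x_l^-,x_l^+]$, from left to right, separated by gaps of length $d$. The first $n$ are the *oscillators*, of types $i\omega_j+t_j$ with small $t_j\in\mathbb C$. The others are *filters*, of fixed types $\zeta\in B$ with $\operatorname{Re}\zeta<0$.

Appendix A smooths the edges of the patches and proves the following for any fixed list of filters. For large $d$, the $t_j$ can be chosen so that (a) holds, $y_j(x_n^+)\ne0$, and

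$$
\frac{y_j(x_l^+)}{y_j(x_n^+)}=c^{\,l-n}\Big[\frac{g_n}{g_l}\prod_{l'=n+1}^{l}T_{l'}(\omega_j)+o(1)\Big],\qquad l>n,\tag{12}
$$

as $d\to\infty$. Here $c=J(d)/d^2$, and $g_l,T_l$ belong to patch $l$ with $t=0$ and $\lambda=i\omega_j$.

It remains to choose the filters. Take numbers $a_1,\dots,a_n$ with positive real parts and a small $\gamma>0$. Form a *block* from three patches of each type $i\omega_l-\gamma a_l$, $l=1,\dots,n$, followed by one closing filter whose type is fixed once and for all. By Eq. (11),

$$
\gamma^3\prod_{l=1}^nT_{i\omega_l-\gamma a_l}(\omega_j)^3\longrightarrow\frac{\Lambda_j}{a_j^3}\qquad(\gamma\to0),
$$

where $\Lambda_j\ne0$ does not depend on the $a_l$. Every nonzero complex number has a cube root with positive real part. The limit can therefore be any vector with nonzero entries, and every $O_\nu$ contains such vectors.

Use $M$ blocks, and let $X_\nu$ be the right end of block $\nu$. At that position, the remaining factors in Eq. (12) come from $g_n$, the closing filter and the earlier blocks. They are nonzero and already fixed. Hence the blocks can be chosen in turn so that the leading term of the bracket lies in $O_\nu$. Finally take $d$ large and normalize $y_j(x_n^+)=1$. ∎

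## IV. AMPLITUDE DYNAMICS

### A. Feedback from neurons near threshold

Fix a polydisc $Z=\{z\in\mathbb C^n:|z_j|\le R\}$ and an integer $Q\ge1$. Let $\mathcal P$ be the finite-dimensional real vector space of maps with components

$$
F_j(z)=z_jP_j(|z_1|^2,\dots,|z_n|^2),
$$

where the $P_j$ are complex polynomials of degree at most $Q$. For $v\in\mathbb C^n$ and a real $C^1$ function $h$, define

$$
\Phi_j(v,h)(z)=v_j\Big\langle e^{-i\vartheta_j}\,h\Big(\operatorname{Re}\sum_lv_lz_le^{i\vartheta_l}\Big)\Big\rangle ,
$$

where $\langle\cdot\rangle$ is the average over $\vartheta\in\mathbb T^n$. This will be the mean effect on mode $j$ of neurons with response $h$ at a position where $\mathbf y=v$. A population cannot have negative size, so only nonnegative combinations of these maps are available.

**Lemma 2.** *There are finitely many nonempty open sets $V_\nu\subset\mathbb C^n$ and functions $h_\nu(y)=[y+b_\nu]_+^{2Q+1}$ such that, for any choice of $v^{(\nu)}\in V_\nu$, every element of $\mathcal P$ agrees on $Z$ with a nonnegative combination of the maps $\Phi(v^{(\nu)},h_\nu)$.*

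*Proof.* Even powers of $y$ give $\Phi=0$. For odd powers, the multinomial expansion gives

$$
\Phi_j(v,y^{2\nu+1})=v_j^2z_j\sum_{|\alpha|=\nu}c_{\alpha j}\prod_l|v_lz_l|^{2\alpha_l},\qquad c_{\alpha j}>0.\tag{13}
$$

Consider all pairs $(v,b)$ with $b>R\sum_l|v_l|$. For these, the rectification in $[y+b]_+^{2Q+1}$ is inactive on $Z$. The corresponding maps $\Phi$ therefore generate a convex cone $\mathcal C\subset\mathcal P$.

By Eq. (13), replacing $v$ by $iv$ reverses the sign of $\Phi$. So $\mathcal C$ is a linear space. As $b$ varies, the powers $(y+b)^{2Q+1}$ span all polynomials of degree at most $2Q+1$. Hence $\mathcal C$ contains the maps (13) for every $v$ and every $\nu\le Q$.

Subtracting the map in which only $v_j$ is replaced by $iv_j$ isolates component $j$. Changing the phase of $v_j$ multiplies that component by any unit complex number. The functions $|v_j|^2\prod_l|v_l|^{2\alpha_l}$ are linearly independent, so varying the moduli separates the individual monomials. Thus $\mathcal C=\mathcal P$.

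Finitely many generators suffice to produce a basis of $\mathcal P$ and its negative. The origin is then interior to their convex hull. This property, like the inequalities for $b$, survives small changes of the vectors $v$. ∎

### B. Reduction to the neutral modes

We now prove Theorem 1. Choose $Z$ to contain in its interior all points $(\rho_je^{i\theta_j})_j$ with $\rho\in D$. On the positive orthant, $f_j/\rho_j$ is a $C^1$ function of $\rho_1^2,\dots,\rho_n^2$. So there are real polynomials $P_j$ for which $(\rho_jP_j(\rho_1^2,\dots,\rho_n^2))_j$ is within $\eta/2$ of $f$ in $C^1(D)$. They define $F\in\mathcal P$ for some $Q\ge1$.

Apply Lemma 1 to the following cones. The first $n$ are generated by small neighborhoods of the coordinate vectors $\mathbf e_j$, and serve for reading out the result. The others are generated by the sets of Lemma 2. Fix the resulting $u$, a large $L$, and the smooth input $I_0=u-J*(u^2/s)$.

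Let $\Theta$ be any smooth function that vanishes on the support of $u$. Write

$$
U=u+\delta(\Theta+y),\qquad p=1/s+\delta q,\qquad \xi=(y,q).
$$

Since $u\Theta=0$, we have the exact identity

$$
p[U]_+^2=u^2/s+\delta(my+u^2q)+\delta^2\mathcal N_\delta,
$$

$$
\mathcal N_\delta=2uyq+\Big(\frac1s+\delta q\Big)\Big\{(y+\Theta)^2-\Big[-\frac u\delta-y-\Theta\Big]_+^2\Big\}.
$$

Under conditions (3), Eq. (1) becomes

$$
\dot\xi=A\xi+\delta G_\delta(\xi),\qquad G_\delta=\big(\varepsilon^{-1}J*\mathcal N_\delta,\,-\beta\mathcal N_\delta\big)+O(\delta).\tag{14}
$$

The last term contains the inhibition and the error in the input, each of size $O(\delta^3)/\delta^2$ in $C^1$ on bounded sets.

Because $u\ge0$, the rectified term in $\mathcal N_\delta$ is at most $(y+\Theta)^2$. On bounded sets, $G_\delta$, its derivative and the Lipschitz constant of its derivative are bounded uniformly in $\delta$. For each $x$, $\mathcal N_\delta$ converges with its first derivatives, uniformly for bounded $(y,q)$, to

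$$
\mathcal N_0=\begin{cases}2uyq+y^2/s,&u(x)>0,\\ [y+\Theta]_+^2,&u(x)=0.\end{cases}\tag{15}
$$

Split $\xi=\xi_c+\xi_s$ into its neutral and stable parts. Write $\xi_c=\operatorname{Re}\sum_jz_j\xi_j$, where $\xi_j$ is the eigenvector with first component $y_j$. We use the center manifold theorem in the following standard form (Ref. [7], Sec. 6.1).

> Let a bounded operator $A$ have a spectrum as in Lemma 1(a). Suppose that $G$, its derivative and the Lipschitz constant of its derivative are globally bounded by $C$. Then there are $\delta_1$ and $C'$, depending only on $A$ and $C$, such that for $\delta<\delta_1$ the equation $\dot\xi=A\xi+\delta G(\xi)$ has an invariant $C^1$ graph $\xi_s=W(\xi_c)$ with $\|W\|_{C^1}\le C'\delta$. For every solution $\xi$ there is a solution $\hat\xi$ on the graph with
> $$\|\xi(t)-\hat\xi(t)\|\le C'e^{-\kappa t/2}\,\|\xi_s(0)-W(\xi_c(0))\|,\qquad t\ge0.\tag{16}$$

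To obtain global bounds, compose $y(x)$ and $q(x)$ inside $G_\delta$ with a smooth, compactly supported function that is the identity on a large interval. This leaves Eq. (14) unchanged in a neighborhood of the part of the graph over $Z$.

We now project onto the neutral modes using Eq. (8). Dominated convergence in $x$ and the bound on $W$ give

$$
\dot z_j=i\omega_jz_j+\delta\,[H_j(z)+o(1)],\qquad H_j=C_j\int y_j\,\frac{1+i\omega_j}{s+i\omega_j}\,\mathcal N_0\,dx .\tag{17}
$$

Here $\mathcal N_0$ is evaluated at $\xi_c$, and $o(1)$ tends to zero in $C^1(Z)$ as $\delta\to0$, uniformly under conditions (3). The constants $C_j$ are nonzero and do not depend on $\Theta$.

### C. Choice of the static input

Define the averaged field by $\overline H_j(z)=\langle e^{-i\vartheta_j}H_j(z_1e^{i\vartheta_1},\dots,z_ne^{i\vartheta_n})\rangle$. By Eq. (15), the region $u>0$ contributes a homogeneous quadratic polynomial to $H$. Its average vanishes, as one sees by adding $\pi$ to all the angles. Hence

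$$
\overline H_j=C_j\int_{u=0}\Phi_j\big(\mathbf y(x),[\,\cdot+\Theta(x)]_+^2\big)\,dx .\tag{18}
$$

We claim that $\Theta$ and $\gamma\in(0,1)$ can be chosen so that $\overline H/\gamma$ is arbitrarily close to $F$ in $C^1(Z)$.

The map with components $F_j/C_j$ belongs to $\mathcal P$. By Lemmas 1 and 2, it is exactly a nonnegative combination of maps $\Phi(v,[\,\cdot+b]_+^{2Q+1})$, where each $v$ is a positive multiple of some $\mathbf y(X_\nu)$. Up to a positive constant,

$$
[y+b]_+^{2Q+1}=\int_0^\infty[y+b-t]_+^2\,t^{2Q-2}\,dt ,
$$

and Riemann sums for this integral converge in $C^1$ on bounded intervals. In addition, $\Phi(tv,[\,\cdot+tb]_+^2)=t^3\Phi(v,[\,\cdot+b]_+^2)$ for $t>0$. Therefore $F$ is a $C^1(Z)$ limit of finite sums with components

$$
C_j\sum_lc_l\,\Phi_j\big(\mathbf y(X_{\nu(l)}),[\,\cdot+\Theta_l]_+^2\big),\qquad c_l>0,\quad\Theta_l\in\mathbb R.\tag{19}
$$

Fix one sufficiently accurate sum. Using Lemma 1(b), choose disjoint intervals of lengths $\gamma c_l$ on which $u=0$, each within $O(\gamma)$ of its position $X_{\nu(l)}$. Set $\Theta=\Theta_l$ on the $l$th interval. On the rest of the complement of the support of $u$, let $\Theta$ be a constant below $-R\sum_j\|y_j\|_\infty$, so that those neurons contribute nothing.

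By continuity of $\mathbf y$, Eq. (18) divided by $\gamma$ tends to the sum (19) in $C^1(Z)$ as $\gamma\to0$. Fix a small $\gamma$. Then make $\Theta$ smooth by changing it on a set of sufficiently small measure, keeping its bound and its vanishing on the support of $u$. This proves the claim.

Next we remove the oscillating part of $H$. Approximate $H$ in $C^1(Z)$ by a polynomial $H^1$ in $z,\bar z$, with an error much smaller than $\gamma\eta$. The averages of $H$ and $H^1$ are then equally close. Each monomial $z^\alpha\bar z^{\alpha'}$ in component $j$ of $H^1-\overline{H^1}$ has $\alpha-\alpha'\ne\mathbf e_j$. Divide it by $i[\omega\cdot(\alpha-\alpha')-\omega_j]$, which is nonzero by rational independence. This defines a polynomial map $\Xi$ satisfying

$$
D\Xi(z)\,\Omega z-\Omega\,\Xi(z)=H^1-\overline{H^1},\qquad \Omega=\operatorname{diag}(i\omega_j).
$$

For small $\delta$, the substitution $z=\tilde z+\delta\,\Xi(\tilde z)$ is a change of coordinates on a slightly smaller polydisc. It turns Eq. (17) into

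$$
\dot{\tilde z}=\Omega\tilde z+\delta\,[\overline{H^1}+(H-H^1)+o(1)]=\Omega\tilde z+\gamma\delta\,[F(\tilde z)+e(\tilde z)],
$$

where $e$ is as small as we wish in $C^1$.

Put $\tilde z_j=\rho_je^{i\theta_j}$, and let $\mathcal M$ be the part of the graph with $\rho\in D$. The $P_j$ are real, and $\rho_j$ is bounded away from zero on $D$. We therefore obtain Eq. (4) with $\gamma\delta$ in place of $\delta$. We may assume from the start that $\eta$ is so small that the perturbed field still points into $D$. Then $\mathcal M$ is forward invariant.

For (ii), note that $u(X_j)=\Theta(X_j)=0$. So on $\mathcal M$,

$$
U(X_j)=\delta\Big[\operatorname{Re}\sum_ly_l(X_j)\rho_le^{i\theta_l}+O(\delta)\Big].
$$

For $j\le n$, the vector $\mathbf y(X_j)$ is a positive multiple of a vector as close to $\mathbf e_j$ as we chose at the outset. This gives (ii).

For (iii), take an initial state close to an interior point of $\mathcal M$. By Eq. (16), $\hat\xi(0)$ lies in $\mathcal M$, and $\xi(t)$ remains close to $\hat\xi(t)\in\mathcal M$. The cutoff is therefore never active, and $\xi$ solves the original equation. Statement (iv) follows from the definition of $y$ and $q$.

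Finally, rename $\gamma\delta$ as $\delta$ and $\Theta/\gamma$ as $\Theta$. Since $\gamma<1$, conditions (3) for the new quantities imply those used above. This proves Theorem 1. ∎

### D. Chaotic behaviors

To prove the Corollary, take the suspension flow of a hyperbolic automorphism of $\mathbb T^{2K}$ with $K$ expanding directions. Embed its compact phase space $\Sigma$ smoothly in $(0,\infty)^n$ for some $n$. Extend the vector field to a field $f$ whose linearized flow preserves and contracts the normal bundle. A thin tubular neighborhood $D$ of $\Sigma$ is then a trapping region.

Split a tangent vector to $D\times\mathbb T^n$ as $v^u+v'$. The component $v^u$ lies in the unstable bundle, and $v'$ contains the stable, flow, normal and phase directions. The splitting is extended continuously from $\Sigma$ to $D$.

Use the slow time $\delta t$, and first drop the errors in Eq. (4). For large $T$ and thin $D$, the derivative of the time-$T$ map sends the cone $|v'|\le|v^u|$ into the cone $|v'|\le|v^u|/2$, and multiplies $|v^u|$ by at least $3$.

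The constant $\omega/\delta$ appears neither in the equation for $\rho$ nor in the variational equation. By Gronwall's inequality, restoring the errors changes $\rho(T)$ and the derivative of the time-$T$ map by amounts that tend to zero with $\eta$, uniformly in $\delta$. For small $\eta$, the cone is thus still mapped into itself, and $|v^u|$ is at least doubled. Iteration gives a $K$-dimensional space of exponentially growing perturbations along every trajectory on $\mathcal M$.

The intersection of all forward images of $\mathcal M$ is a compact invariant set in the interior of $\mathcal M$. By (iii) it attracts a neighborhood. For fixed $\delta$, conditions (3) allow a ball of inputs and all $k\le\delta^3$. ∎

## V. DISCUSSION

We have shown that, for $\varepsilon\le1/4$ and $0<\beta<\beta_*$, static inputs can impose approximately any amplitude dynamics on long, weakly inhibited CANNs with STD. The construction works at $k=0$, where the network without STD has no recurrent motion. The variety obtained here is therefore due to STD. All of it arises next to a marginally stable steady state, which fits the connection between marginal stability and computation discussed in Ref. [5].

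Besides Ref. [5], numerical bifurcation studies have found chaos in a rate model with short-term plasticity [8] and in reduced equations for neural fields with adaptation [9]. The Corollary establishes attracting chaos in the full field equation, with any number of expanding directions and no numerical step.

Most universality theorems for recurrent networks choose the couplings. This is true of the finite-time theorem of Funahashi and Nakamura [10], of Vakulenko's realization of structurally stable dynamics in Hopfield systems [11], and of the finite-time theorem of Rakotomalala and Zimmer for layered neural fields [12]. Closest to our question is the work of Williams *et al.* [13]. They approximate finite trajectories by adjusting only the biases of a wide random network, silencing all units except a subnetwork that happens to have nearly the desired weights. We also silence unused neurons. In a CANN, however, every subnetwork is symmetric and excitatory, so the required interactions have to be synthesized through phase shifts. Our conclusion also concerns an attracting manifold and holds for all positive times.

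Realizing vector fields on invariant manifolds is a method due to Poláčik [14] and developed by Vakulenko [11], who has also used spatially varying sources in reaction-diffusion systems [15]. Choi and LeBlanc realized prescribed amplitude equations at nonresonant multiple Hopf points of delay equations, with the nonlinearity free to be chosen [16]. The averaging in Sec. IV C is classical, and Lemma 2 adapts a familiar argument on ridge functions [17]. The new step is to obtain the multiple Hopf point, arbitrary complex mode shapes and feedback of both signs from one fixed Gaussian kernel and one fixed nonlinearity.

Several limits should be kept in mind. Our inputs are finely designed and take both signs, and we give no useful estimates of $L$ or $\delta$. The results do not verify chaos at the parameter values of Ref. [5], or for a single Gaussian input. Theorem 2 does not exclude large oscillations far from the steady state, and it says nothing about $k>0$ or $\beta=\beta_*$. It remains open whether the same freedom is available with nonnegative inputs, or in the heights of full-sized population spikes.

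## APPENDIX A: SPECTRUM AND EIGENFUNCTIONS OF THE CHAIN

Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to $1$ on $[1,\infty)$. Multiply the level of patch $l$ by $\chi(d^2(x-x_l^-))\,\chi(d^2(x_l^+-x))$. The resulting profile is smooth. Take any $L>2(x_N^+-x_1^-)+2$. Distances within the chain are then the same on the ring as on the line.

### 1. Tuning the eigenvalues

As $d\to\infty$, the entries of Eq. (6) that join different patches tend to zero, and the smoothing affects a set of measure $O(d^{-2})$. So $\Delta$ tends to the product of the determinants of the separate patches. The convergence is uniform for small $t=(t_1,\dots,t_n)$ and for $\lambda$ in compact subsets of $\operatorname{Re}\lambda>-1$.

By Sec. III B and Eq. (7), we can choose $\kappa\in(0,1/4)$ and $t_0\in(0,\kappa/2)$ with the following property. For $|t_j|\le t_0$, the only zeros of the product in $\operatorname{Re}\lambda\ge-2\kappa$ are the distinct simple zeros $i\omega_j+t_j$ and their conjugates.

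For large $d$, Rouché's theorem and Eq. (7) show that $\Delta$ has exactly $2n$ zeros in $\operatorname{Re}\lambda\ge-\kappa$. They are simple zeros $\lambda_j(t)$ and their conjugates, they depend continuously on $t$, and $\lambda_j(t)-i\omega_j-t_j\to0$ uniformly. The map

$$
t\mapsto\big(i\omega_j+t_j-\lambda_j(t)\big)_j
$$

therefore sends the polydisc $|t_j|\le t_0$ into itself. Brouwer's theorem gives a fixed point $t(d)$. At this point $\lambda_j=i\omega_j$ for every $j$, and $t(d)\to0$. This proves Lemma 1(a).

### 2. Propagation along the chain

Fix $j$, and set $\lambda=i\omega_j$ and $t=t(d)$. Let $Y_l$ be the restriction of $y_j$ to patch $l$. Let $\mathcal K_{ll'}$ be the part of the operator $y\mapsto J*(gy)$ leading from patch $l'$ to patch $l$. With $E=e^{-d^2/2}$, in the supremum norm,

$$
\|\mathcal K_{ll'}\|\le CE^{(l-l')^2},\qquad l\ne l'.
$$

Identify each patch affinely with its limiting interval $[0,w_l]$. Then $\mathcal K_{ll}\to g_lJ_{w_l}$ in norm. For $l\ne j$, the number $i\omega_j$ is not a zero of the limiting patch, so $R_l=(1-\mathcal K_{ll})^{-1}$ is uniformly bounded. The eigenvalue equation gives

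$$
Y_l=R_l\sum_{l'\ne l}\mathcal K_{ll'}Y_{l'},\qquad l\ne j.\tag{A1}
$$

It follows that $\|Y_l\|=O(E)\|Y_j\|$ for $l\ne j$. Hence $Y_j\neq0$ and $(1-g_jJ_{w_j})Y_j=o(\|Y_j\|)$. Since $1$ is a simple eigenvalue of $g_jJ_{w_j}$, we can normalize $y_j$ so that $Y_j$ tends uniformly to the positive eigenfunction $\phi$ of patch $j$.

Iterating Eq. (A1) expresses $Y_l$ as a sum over paths from $j$ to $l$ that do not return to $j$. Let $l>j$. For any path other than $j,j+1,\dots,l$, the squared step lengths add up to at least $l-j+2$. Indeed, such a path contains a backward step or a step of length at least two. There are at most $N^\nu$ such paths with $\nu$ steps, each contributing at most $C^\nu E^{\max(\nu,\,l-j+2)}$. Their sum is $O(E^{l-j+2})=o(c^{l-j})$, where $c=J(d)/d^2$. Thus

$$
Y_l=c^{\,l-j}[\tilde Y_l+o(1)],\qquad \tilde Y_j=Y_j,\qquad \tilde Y_l=c^{-1}R_l\mathcal K_{l,l-1}\tilde Y_{l-1}.
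$$

We show by induction that, uniformly on patch $l$,

$$
\tilde Y_l(x_l^-+x)=\Psi_l(x)+o(1)+O(de^{-dx}),\tag{A2}
$$

with $\Psi_l$ continuous and $\Psi_j=\phi$. The Gaussian satisfies $J(d+x)=J(d)e^{-dx-x^2/2}$. Hence

$$
\begin{aligned}
c^{-1}(\mathcal K_{l,l-1}\tilde Y_{l-1})(x_l^-+x)
&=de^{-dx}\int de^{-dx'}e^{-(x+x')^2/2}\,(g\tilde Y_{l-1})(x_{l-1}^+-x')\,\mathrm dx'\\
&=de^{-dx}\big[e^{-x^2/2}g_{l-1}\Psi_{l-1}(w_{l-1})+o(1)\big],
\end{aligned}\tag{A3}
$$

where $x'$ ranges over the width of patch $l-1$. The second line holds because $de^{-dx'}$ concentrates at $x'=0$ with mass tending to one. The smoothed edge contributes $O(1/d)$ to the integral, and the last term of Eq. (A2) contributes an exponentially small amount.

For the same reason, $\mathcal K_{ll}$ applied to the function (A3) tends uniformly to $g_lg_{l-1}\Psi_{l-1}(w_{l-1})J(x)$. Using $R_l=1+R_l\mathcal K_{ll}$, we obtain Eq. (A2) with

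$$
\Psi_l=g_{l-1}g_l\,\Psi_{l-1}(w_{l-1})\,(1-g_lJ_{w_l})^{-1}J .
$$

Evaluation at the right end of the patch gives

$$
y_j(x_l^+)=c^{\,l-j}\Big[\phi(w_j)\prod_{l'=j+1}^lg_{l'-1}g_{l'}\Gamma_{l'}+o(1)\Big],\qquad l\ge j.
$$

Every factor is nonzero by Eq. (11). So $y_j(x_n^+)\ne0$ for large $d$, and division by this value yields Eq. (12). ∎

## APPENDIX B: STABILITY ANALYSIS OUTSIDE THE INTERVAL $0<\beta\le\beta_*$

### 1. Strong depression

Let $k=0$, $\beta>\beta_*$ and $c_*=\sqrt{\beta_*/\beta}<1$. Evaluating Eq. (2) at $s=4/3$ and using $\varepsilon\le1/4$ gives $\beta_*\ge27/64=\max_{s\ge1}4(s-1)/s^4$. Since $m^2=4(s-1)/(\beta s^2)$, for every $u\ge0$ we have

$$
m\le c_*s,\qquad m\le c_*(1+\varepsilon s).\tag{B1}
$$

Steady states solve $U=I+J*\big([U]_+^2/(1+\beta[U]_+^2)\big)$. The function under the convolution has derivative $m/s\le c_*$. The contraction principle therefore gives exactly one steady state.

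To test its stability, replace $J$ by $tJ$ in Eq. (6), with $0\le t\le1$ and $g$ unchanged. At $t=0$ the determinant is $1$, and by Eq. (7) its zeros stay in a bounded set. By the argument principle, it suffices to exclude zeros $\lambda=i\omega$ for all $t$.

Suppose that $y=tJ*(gy)$ at $\lambda=i\omega$, with $\int|y|^2=1$. Convolution with $tJ$ is self-adjoint, so $\hat g=\int g|y|^2$ is real. Let $\iota$ be the mass of the Gaussian outside $[-L/2,L/2]$. The Fourier transform of the full Gaussian is positive, so the eigenvalues $\mu$ of the convolution lie in $[-\iota,1]$. They satisfy $\mu^2\le(1-\iota)\mu+\iota$. Applying this inequality to the function $gy$ and using Eq. (7) gives

$$
1\le(1-\iota)\hat g+\iota/\beta .\tag{B2}
$$

We claim that $\hat g\le c_*$. For $\omega=0$ this follows from $g=m/s$. For $\omega\neq0$ we may assume $\hat g>0$. Introduce the positive measure $d\pi=m|y|^2dx/(s^2+\omega^2)$. The definition of $\hat g$ becomes

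$$
\int(s-i\omega)\,d\pi=\hat g\,\frac{1+i\varepsilon\omega}{1+i\omega}.
$$

Thus $\pi$ has total mass $\hat g(1-\varepsilon)/(1+\omega^2)$, and the mean of $s$ under $\pi$ is $\bar s=(1+\varepsilon\omega^2)/(1-\varepsilon)$. The function $(s^2+\omega^2)/(1+\varepsilon s)$ is convex for $s\ge1$, and at $\bar s$ it equals $(1+\omega^2)/(1-\varepsilon)$. Equation (B1) and Jensen's inequality give

$$
c_*\ge\int\frac{m|y|^2}{1+\varepsilon s}\,dx=\int\frac{s^2+\omega^2}{1+\varepsilon s}\,d\pi\ge\hat g ,
$$

as claimed. Equation (B2) is therefore impossible once $L$ is so large that $\iota<\beta(1-c_*)$. The spectrum of the bounded operator $A$ then lies in the open left half plane, and the steady state is locally exponentially stable.

Under $C^1$-small perturbations of the equation, a fixed neighborhood of this state is still attracted to a steady state. This is incompatible with (i) and (iv) of Theorem 1, since $\dot\theta\ne0$ on $\mathcal M$ for small $\delta$.

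### 2. No depression

Let $k=\beta=0$. A trajectory is recurrent if it belongs to its own $\omega$-limit set, and on such a trajectory $p\equiv1$. The standard energy of a symmetric network [18] is

$$
\mathcal E=\int\Big(\tfrac23[U]_+^3-I[U]_+^2-\tfrac12[U]_+^2\,J*[U]_+^2\Big)dx ,
\qquad \dot{\mathcal E}=-2\varepsilon\int[U]_+(\partial_tU)^2dx .
$$

Recurrence forces $\mathcal E$ to be constant, so $r=[U]_+^2$ does not depend on time. Then $U$ converges to $J*r+I$, and the trajectory is a steady state. The compact forward invariant manifold of Theorem 1 would contain a recurrent trajectory but no steady state, so it cannot exist. This completes the proof of Theorem 2. ∎
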